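# Local Kernel Ridge Regression Matches Global Regression on Arbitrarily Uneven Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when kernel ridge regression can be replaced by a smooth blend of small local models. For Matérn kernels of any smoothness, in any fixed dimension, we show this is possible for every data distribution without atoms. Models with $O(1/(\varepsilon\delta))$ points each achieve, with probability $1-\delta$, a squared error within a factor $1+\varepsilon$ of the global model. The bound does not depend on the sample size, the distribution, the bandwidth, or the ridge parameter, which may be zero. The order $1/(\varepsilon\delta)$ is optimal in general, even if the best points are selected separately for each query. The main step is a screening theorem for arbitrary finite point sets: deleting all data outside the double of a ball raises the leave-one-out error by more than a factor $1+\varepsilon$ at only $O(1/\varepsilon)$ points of the ball.

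## 1 Introduction

Kernel regression on a large data set is often done in pieces. One fits small models to nearby points and trusts that little is lost by ignoring the rest. In geostatistics this is called the *screening effect*. Its theory mostly concerns lattices and evenly spread points.

Han, Ye & Phillips (2022) proposed *local kernel ridge regression* (local KRR) for a very different kind of data. Their points have highly uneven density, may lie along simulated trajectories, and carry almost no noise. They fit one model around each of a set of model points, blend the models continuously, and argue for efficiency by keeping each model of constant size. This raises a basic question. *How much accuracy do constant-size models lose against global KRR, when nothing is assumed about the positions of the data?*

At a single query they can lose a great deal. A smooth kernel extracts information about derivatives from tiny irregularities in the positions of distant points. There are sets of $n$ points in the plane, and queries, for which $\Omega(n)$ points are needed to come within a constant factor of the global error (Section 5).

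We prove that such queries are always rare. We describe a version of local KRR whose models have $O(\ell)$ points each. For Matérn kernels and every atomless distribution of the data $X$ and the query $q$, it satisfies

$$\Pr\Big[\text{local squared error at } q>(1+\varepsilon)\cdot\text{global squared error at } q\Big]\le \frac{C}{\varepsilon \ell},\qquad 0<\varepsilon\le 1 .$$

Here $C$ depends only on the dimension and the smoothness of the kernel (Theorem 4.7). The comparison is with the actual error of global KRR on the same sample and at the same query, however small that error is. The distribution may live on curves, thin sheets or fractals, and it may change with $n$. Theorem 5.1 gives a matching lower bound for noiseless data.

The proof combines two facts about arbitrary point sets. First, distant data influence a region through an essentially bounded number of directions. Second, in any collection of leave-one-out residuals, half are nearly orthogonal, so a few directions can matter to only a few points. The second fact also gives a distribution-free convergence rate for KRR with zero ridge in fixed dimension (Corollary 4.9).

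## 2 Background and Related Work

**Matérn kernel ridge regression.** Fix a dimension $d\ge1$ and a smoothness $\nu>0$, and let $s=\nu+d/2$. We write $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$. For $\kappa>0$, let $H$ be the Sobolev space $H^s(\mathbb R^d)$ with norm

$$\|f\|^2=\int(\kappa^2+|\xi|^2)^s|\hat f(\xi)|^2\,d\xi .$$

Its reproducing kernel $\mathsf k$ is the Matérn kernel with bandwidth $1/\kappa$, up to a constant factor that can be absorbed in the ridge parameter $\eta\ge0$. The case $\nu=1/2$ is the Laplace kernel. Unless stated otherwise, constants $C$ and $c$ depend only on $d$ and $\nu$.

Let $X\subset\mathbb R^d$ be finite, with responses $y$. The KRR model on a subset $S\subset X$ is $\mu_S(q)=\sum_{x\in S}\alpha_x\mathsf k(x,q)$, where $\alpha=(\mathsf K_S+\eta I)^{-1}y_S$ and $\mathsf K_S$ is the kernel matrix of $S$. The error of a linear predictor $\mu(q)=\sum_x w_xy_x$ is

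$$\mathsf{Err}(\mu,q)=\Big\|\mathsf k(q,\cdot)-\sum_xw_x\mathsf k(x,\cdot)\Big\|^2+\eta\sum_xw_x^2+\eta .$$

This is the mean squared error for a new response at $q$ under noise of variance $\eta$. It can be read either as a worst case over $\|f\|\le1$ or as an average over the Gaussian process with covariance $\mathsf k$. Among predictors that use only $S$, it is minimized by $\mu_S$. We write $v_S(q)=\mathsf{Err}(\mu_S,q)$, which decreases as $S$ grows.

A nearly optimal predictor is also close to the global one. By Pythagoras and Cauchy–Schwarz, for every response vector $y$,

$$|\mu(q)-\mu_X(q)|^2\le\big(\mathsf{Err}(\mu,q)-v_X(q)\big)\;y^T(\mathsf K_X+\eta I)^{-1}y .$$

**Local models.** Prediction from a few neighbors underlies the methods of Vecchia (1988), Gramacy & Apley (2015) and Datta et al. (2016). Hable (2013) and Meister & Steinwart (2016) prove consistency and rates for local kernel methods whose models grow with $n$. Allison et al. (2023) show that at a fixed noise level, as $n\to\infty$, prediction from $\ell$ neighbors has error about $1+1/\ell$ times the noise variance. Our goal is a finite-sample comparison with the global model that remains valid at zero noise and is distribution-free in the spirit of Stone (1977).

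**The screening effect.** Stein (2002) proves asymptotic screening on lattices. Stein (2011) treats certain other configurations and gives examples where screening fails. Fuselier et al. (2013) and Schäfer, Sullivan & Owhadi (2021) prove exponential localization for kernels of integer order. Their constants depend on how evenly the points are spread.

Closest to us, Angleitner, Faustmann & Melenk (2021) show that inverse kernel matrices are blockwise approximately of low rank, for integer $s$ and polynomially separated points. They iterate a Caccioppoli inequality, following Bebendorf & Hackbusch (2003). Our Lemma 4.2 adapts that idea to all $s$ and all scales. A low-rank bound alone does not give screening, since one direction could affect every prediction. Section 4.2 rules this out. For $\nu<1$ and $\eta=0$, its conclusion is a form of local nondeterminism (Pitt, 1978).

**Finiteness principles.** For $C^m$ interpolation, subsets of bounded size determine the optimal norm up to a constant (Fefferman, 2005). For Sobolev spaces, Fefferman, Israel & Luli (2014) show that a near-optimal linear interpolant may need unboundedly many data values at one location. Our lower bound uses their curve. Our upper bound is a finiteness principle for Sobolev prediction that holds at most queries.

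## 3 Local Kernel Ridge Regression on Shells

We keep the architecture of Han et al. (2022), but allow a local region to have a hole. A *shell* with center $z$ and radii $0\le a<b\le\infty$ is the open set

$$A(z,a,b)=\{x: a<|x-z|<b\}.$$

When $a=0$ we include $z$, so that the shell is a ball. For $\lambda\ge 1$ its expansion is $\lambda A=A(z,a/\lambda,\lambda b)$. The hole plays the same role as in the box decompositions of Arya et al. (1998): it keeps a dense cluster out of a sparse region.

### 3.1 Constructing the Model

**Choosing model points.** Fix a Z-order on $\mathbb R^d$, that is, a total order in which every half-open dyadic cube is an interval. Let $X=\{x_1,\dots,x_n\}$ and $1\le\ell\le n$. A *window* is a set of $\ell$ points of $X$ that are consecutive in this order. A set $M\subset X$ is *$\ell$-dense* if it meets every window.

We put into $M$ the point with the smallest index in each window. This is the winnowing rule of Schleimer, Wilkerson & Aiken (2003). We use it because deleting a random point rarely changes $M$.

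**Choosing regions.** The following lemma is proved in Appendix B.

**Lemma 3.1.** *Let $M\subset X$ be $\ell$-dense. There is a cover $\mathcal A(M)$ of $\mathbb R^d$ by shells, depending only on the set $M$, such that:*

*(a) it has at most $C|M|$ shells;*

*(b) each point of $\mathbb R^d$ lies in at most $C$ of the doubles $2A$;*

*(c) each double $2A$ contains at most $2^{d+2}\ell$ points of $X$.*

Algorithm 1 Training

```
Let M consist of the point of smallest index in each window.
for each shell A in 𝒜(M) do
    Fit the KRR model μ_A on the data in 2A.
end for
```

### 3.2 Evaluating the Model

For each shell fix a $C^\infty$ function $\omega_A\ge0$ that is positive exactly on $A$.

Algorithm 2 Evaluation at $q$

```
Find the shells A in 𝒜(M) that contain q.
Set p_A = ω_A(q) / Σ_B ω_B(q).
Return μ(q) = Σ_A p_A · μ_A(q).
```

## 4 Properties of Local KRR on Shells

The model $\mu$ has the following properties.

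1. Its linear solves cost $O(n\ell^2)$ in total, and a prediction uses $O(\ell)$ kernel evaluations.
2. It is as smooth as the kernel.
3. It interpolates the data exactly when $\eta=0$.
4. It is nearly as accurate as global KRR.

The first follows from Lemma 3.1, and the second holds because the proportions $p_A$ are $C^\infty$. The third holds because every model that is active at a data point was trained on that point. The rest of this section proves the fourth. Two Fourier calculations are placed in Appendix A.

### 4.1 Distant Data Act Through Few Directions

**Leave-one-out residuals.** Let $X$ be any finite set and let $\mathcal H=H\oplus\ell^2(X)$. An element $F=(f,g)$ has *values* $F(x)=f(x)+\sqrt\eta\,g_x$ for $x\in X$. These functionals have Gram matrix $\mathsf K_X+\eta I$. Let $V_S$ be the subspace of elements whose values vanish on $S$, and let $\Pi_V$ denote orthogonal projection onto a subspace $V$.

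For $x\in X$, let $\psi_x$ be the element of least norm with value $1$ at $x$ and $0$ on $X\setminus x$. Then $\psi_x\perp V_X$, and

$$\|\psi_x\|^2=\big[(\mathsf K_X+\eta I)^{-1}\big]_{xx}=1/v_{X\setminus x}(x).$$

We call $u_x=\psi_x/\|\psi_x\|$ the *residual* at $x$, because $\langle F,u_x\rangle$ is the standardized leave-one-out error for the values of $F$.

Let $x\in S\subset X$. The projection of $\psi_x$ onto $V_S^\perp$ is the element of least norm with the same values on $S$. Its squared norm is therefore $1/v_{S\setminus x}(x)$, which gives

$$1-\frac{v_{X\setminus x}(x)}{v_{S\setminus x}(x)}=\|\Pi_{V_S}u_x\|^2. \tag{1}$$

**Cutoff operators.** A smooth real function $\chi$ that is constant near infinity acts on $\mathcal H$ by $\mathsf M_\chi(f,g)=(\chi f,\chi g)$. This multiplies the values by $\chi$. Put $\mathsf C_\chi=\mathsf M_\chi-\mathsf M_\chi^*$.

Let $\|\cdot\|_p$ be the Schatten norm, so $p=2$ is the Hilbert–Schmidt norm and $p=\infty$ is the operator norm. We write $\mathsf T\in\mathcal S_p$ if $\mathsf T$ is the sum of an operator of rank at most $C$ and an operator with $\|\cdot\|_p\le C$. The norm of the finite-rank part is not restricted. These classes obey Hölder's inequality for products. A contraction in $\mathcal S_2$ has Hilbert–Schmidt norm at most $C$, since each of its exceptional singular values is at most $1$.

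**Lemma 4.1.** *Let $\chi,\chi'\in C_c^\infty(\mathbb R^d)$ be real, with $\chi'=1$ on the support of $\nabla\chi$. Then*

$$\mathsf C_\chi\in\mathcal S_{2d}\qquad\text{and}\qquad \mathsf C_\chi(I-\mathsf M_{\chi'})\in\mathcal S_2 .$$

*The constants depend only on $d,\nu,\chi,\chi'$. They are unchanged when $\chi$ and $\chi'$ are translated and dilated together.*

**Lemma 4.2.** *Let $A$ be a shell, $S=X\cap2A$, and $U=\operatorname{span}\{u_x:x\in X\cap A\}$. Then $\|\Pi_{V_S}\Pi_U\|_2\le C$.*

*Proof.* Fix a smooth $\chi_0$ equal to $1$ for $|x|\le5/4$ and to $0$ for $|x|\ge7/4$. Fix $\chi_1,\dots,\chi_{d-1}\in C_c^\infty(\{1<|x|<2\})$ with $\chi_{j+1}=1$ on the support of $\nabla\chi_j$. For $A=A(z,a,b)$ let

$$\theta(x)=\chi_0\big((x-z)/b\big)-\chi_0\big(2(x-z)/a\big),$$

where the first term is $1$ if $b=\infty$ and the second is $0$ if $a=0$. Then $\theta=1$ on $A$ and $\theta=0$ outside $2A$.

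Let $V'=V_S\cap V_X^\perp$. For $u\in U$ and $e\in V'$, both $\theta u-u$ and $\theta e$ lie in $V_X$, while $u$ and $e$ are orthogonal to $V_X$. Hence

$$\langle u,e\rangle=\langle\theta u,e\rangle-\langle u,\theta e\rangle=\langle\mathsf C_\theta u,e\rangle .$$

So the contraction $\Pi_{V_S}\Pi_U=\Pi_{V'}\Pi_U$ equals $\Pi_{V'}\mathsf C_\theta\Pi_U$. It suffices to show $\mathsf C_\theta\Pi_U\in\mathcal S_2$.

We treat each nonconstant term of $\theta$ separately. Rescale all the $\chi_j$ to match that term, keeping their names. For $j\ge1$ the function $\chi_j$ vanishes on $A$, so $\chi_j^2u\in V_X$ for $u\in U$. Therefore

$$0=\langle u,\chi_j^2u\rangle=\|\chi_ju\|^2-\langle\mathsf C_{\chi_j}u,\chi_ju\rangle ,$$

and $\|\chi_ju\|\le\|\mathsf C_{\chi_j}u\|$. Thus $\mathsf M_{\chi_j}\Pi_U=\mathsf Q_j\mathsf C_{\chi_j}\Pi_U$ for some contraction $\mathsf Q_j$. By Lemma 4.1, modulo $\mathcal S_2$,

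$$\mathsf C_{\chi_0}\Pi_U\equiv\mathsf C_{\chi_0}\mathsf M_{\chi_1}\Pi_U=\mathsf C_{\chi_0}\mathsf Q_1\mathsf C_{\chi_1}\Pi_U\equiv\dots\equiv\mathsf C_{\chi_0}\mathsf Q_1\mathsf C_{\chi_1}\cdots\mathsf Q_{d-1}\mathsf C_{\chi_{d-1}}\Pi_U .$$

The last product has $d$ factors in $\mathcal S_{2d}$, so it lies in $\mathcal S_2$. □

### 4.2 Half of the Residuals Are Nearly Orthogonal

Let $|f|_{s,\Omega}$ be the Sobolev–Slobodeckij seminorm. Its square is $\int_\Omega|\nabla^sf|^2$ for integer $s$, and otherwise

$$\iint_{\Omega\times\Omega}\frac{|\nabla^{\lfloor s\rfloor}f(x)-\nabla^{\lfloor s\rfloor}f(x')|^2}{|x-x'|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dx' .$$

We omit $\Omega$ when it is $\mathbb R^d$. Uniformly in $\kappa$, we have $\|f\|^2\asymp\kappa^{2s}\|f\|_{L^2}^2+|f|_s^2$. Suppose that no point lies in more than $N$ of the supports of some elements $F_i\in\mathcal H$. Applying Cauchy–Schwarz under the integrals gives

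$$\Big\|\sum_iF_i\Big\|^2\le CN\sum_i\|F_i\|^2, \tag{2}$$

and the same holds for the seminorm $|\cdot|_s$.

We would therefore like to cut the residuals off to small supports. A cutoff can increase the norm without bound, because a function of small norm may be locally close to a large polynomial. The next lemma says that a bounded number of linear conditions removes this obstacle at all scales at once. Let $D=\binom{\lfloor\nu\rfloor+d}{d}$.

**Lemma 4.3.** *Let $z\in\mathbb R^d$ and $t_*\in\mathbb R$, and write $t(x)=\log_2|x-z|$. There is a subspace $\mathcal H_0\subset\mathcal H$ of codimension at most $D$ with the following property. For each $\tau$ with $L=|\tau-t_*|\ge8$, there is a smooth $\theta$, equal to $1$ where $t(x)=\tau$ and supported where $|t(x)-\tau|\le L/2$, such that $\|\theta F\|\le C_0\|F\|$ for all $F\in\mathcal H_0$. Here $C_0=C_0(d,\nu)$.*

A *surrogate* for $x\in X$ is an element of $\mathcal H$ that has the same values on $X$ as $u_x$ and has norm at most $C_0(D+1)$.

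**Lemma 4.4.** *There is $N_0=N_0(d,\nu)$ such that, for every shell $A$, all but at most $N_0$ points of $X\cap A$ have a surrogate supported in $2A$.*

*Proof.* We first record a Ramsey-type fact. For every $m$, any sufficiently large finite subset of $\mathbb R^d$ contains points $z,x_1,\dots,x_m$ with

$$0<|x_{i+1}-z|\le2^{-8}|x_i-z|\qquad(1\le i<m). \tag{3}$$

To see this, let $\Delta$ be the diameter of the set and split it into $C$ parts of diameter at most $2^{-9}\Delta$. By induction, the largest part contains suitable $z,x_2,\dots,x_m$. Then take $x_1$ at distance at least $\Delta/2$ from $z$.

Now take any $N_0$ points of $X\cap A$. We show that one of them has the required surrogate.

*Step 1: many scales.* For any given $m$, if $N_0$ is large enough, there are a center $z$ and $m$ of the points such that their values of $t(x)=\log_2|x-z|$ are $8$-separated, and the closed annulus between the smallest and largest value lies in $2A$.

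Indeed, let $z_A$ be the center of $A$, and consider the layers $2^j\le|x-z_A|<2^{j+1}$. If the points occupy at least $9m$ layers, take $z=z_A$ and one point from every ninth occupied layer. Otherwise many points lie in one layer, and hence in a subset of it of diameter at most $2^{j-1}$. Apply (3) to that subset. The resulting annulus lies within distance $|z-z_A|/2$ of $z\in A$, so it lies in $2A$.

*Step 2: separating the scales.* Choose $m$ large enough to apply (3) on the real line to these $m$ values of $t$. We obtain one value $t_*$ and $2D+3$ others whose distances to $t_*$ decrease by factors of at least $2^8$. Keep $D+2$ of them on the same side of $t_*$, and discard the farthest.

This leaves points $x_0,\dots,x_D$. Let $\theta_i$ be the cutoff of Lemma 4.3 for $\tau=t(x_i)$. Then $\theta_i(x_l)=\delta_{il}$. On the support of $\theta_i$, the value of $t$ lies between $t_*$ and the discarded value. So this support is in $2A$.

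*Step 3: a dimension count.* Some nontrivial combination $F=\sum_{l=0}^Dc_lu_{x_l}$ lies in $\mathcal H_0$. Scale it so that $c_i=1=\max_l|c_l|$ for some $i$. Then $\theta_iF$ has the same values on $X$ as $u_{x_i}$, and its norm is at most $C_0(D+1)$. □

**Lemma 4.5.** *Every $T\subset X$ has a subset $T'$ with $|T'|\ge|T|/2$ such that*

$$\sum_{x\in T'}\langle G,u_x\rangle^2\le C\|G\|^2\qquad\text{for all }G\in\mathcal H .$$

*Proof.* Let $\ell_0$ be a constant to be chosen. If $|T|<\ell_0$, take $T'=T$. Otherwise, every $\ell_0$-th point of $T$ in the Z-order forms an $\ell_0$-dense subset of $T$. Lemma 3.1 gives a cover by at most $C|T|/\ell_0$ shells. Choose $\ell_0$ so that this is at most $|T|/(2N_0)$.

By Lemma 4.4, at least half of the points $x\in T$ have a surrogate $F_x$ supported in $2A$, for some shell $A\ni x$ of this cover. Let $T'$ be the set of these points. By Lemma 3.1(b) and (c), the supports of the $F_x$ overlap at most $C$ times. Since $u_x$ is the projection of $F_x$ onto $V_X^\perp$, inequality (2) gives

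$$\Big\|\sum_{x\in T'}c_xu_x\Big\|^2\le\Big\|\sum_{x\in T'}c_xF_x\Big\|^2\le C\sum_{x\in T'}c_x^2 .$$

The claim is the adjoint of this inequality. □

### 4.3 Local KRR Matches Global KRR

**Theorem 4.6** (Screening on every point set). *For every finite $X\subset\mathbb R^d$, every shell $A$, and all $\kappa>0$, $\eta\ge0$ and $\varepsilon\in(0,1]$,*

$$\#\Big\{x\in X\cap A:\ v_{(X\cap2A)\setminus x}(x)>(1+\varepsilon)\,v_{X\setminus x}(x)\Big\}\le\frac C\varepsilon .$$

*Proof.* Let $T$ be this set, let $T'$ be given by Lemma 4.5, and let $S$ and $U$ be as in Lemma 4.2. By (1), each $x\in T$ has $\|\Pi_{V_S}u_x\|^2>\varepsilon/2$. For an orthonormal basis $(e_j)$ of $\mathcal H$,

$$\frac{\varepsilon|T|}4\le\sum_{x\in T'}\|\Pi_{V_S}u_x\|^2=\sum_j\sum_{x\in T'}\langle\Pi_U\Pi_{V_S}e_j,u_x\rangle^2\le C\|\Pi_U\Pi_{V_S}\|_2^2\le C. \qquad\square$$

We now pass from leave-one-out prediction to a new query. The hypothesis below covers independent draws from any atomless distribution, and also any fixed point set in random order.

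**Theorem 4.7** (Main theorem). *Let $x_1,\dots,x_n,q\in\mathbb R^d$ be exchangeable and almost surely distinct, and let $1\le\ell\le n$. Let $\mu$ be the model of Section 3 built on $X=\{x_1,\dots,x_n\}$, whose local models have at most $2^{d+2}\ell$ points each. For all $\kappa>0$, $\eta\ge0$ and $\varepsilon\in(0,1]$,*

$$\Pr\big[\mathsf{Err}(\mu,q)>(1+\varepsilon)\,v_X(q)\big]\le\frac{C}{\varepsilon\ell}.$$

*Proof.* Put $x_{n+1}=q$ and $X^+=X\cup\{q\}$. Call $i$ *bad* if the stated event occurs when the model is built on $X^+\setminus x_i$, keeping the relative order of indices, and is queried at $x_i$. By exchangeability, it suffices to bound the expected number of bad indices by $Cn/(\varepsilon\ell)$. Condition on the set $X^+$. Its indexing is then uniformly random.

Let $M^+$ and $M^{(i)}$ be the model points of $X^+$ and $X^+\setminus x_i$. Two adjacent windows select different points only if the smallest index in their union is at one of its two ends. Hence $\mathbb E|M^+|\le1+2n/\ell$.

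Call a window of $X^+$ *critical* if each point immediately before or after it has a smaller index than all points in it. We claim that $M^{(i)}=M^+$ whenever $x_i$ is neither in $M^+$ nor in a critical window.

- A window of $X^+\setminus x_i$ is either a window of $X^+$, or a run of $\ell+1$ points with $x_i$ removed. The point of smallest index in such a run is in $M^+$, so it is not $x_i$. Thus $M^{(i)}\subset M^+$.
- Each $z\in M^+$ has the smallest index in a maximal run of at least $\ell$ points. Deleting $x_i$ leaves at least $\ell$ of these, unless the run is a critical window containing $x_i$. Thus $M^+\subset M^{(i)}$.

An interior window is critical with probability $2/((\ell+1)(\ell+2))$, and each of the two end windows with probability $1/(\ell+1)$. So the expected number of $i$ with $M^{(i)}\ne M^+$ is at most $(1+2n/\ell)+(2n/\ell+2)\le7n/\ell$.

Now let $i$ be bad with $M^{(i)}=M^+$. The error is convex in the predictor. So some $A\in\mathcal A(M^+)$ containing $x_i$ has

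$$v_{(X^+\cap2A)\setminus x_i}(x_i)>(1+\varepsilon)\,v_{X^+\setminus x_i}(x_i).$$

By Theorem 4.6 and Lemma 3.1(a), there are at most $C|M^+|/\varepsilon$ such indices. Taking expectations finishes the proof. □

For doubling distributions, ordinary nearest neighbors suffice.

**Corollary 4.8.** *Let the data and the query be independent draws from a compactly supported atomless distribution $\sigma$. Suppose $\sigma(B(z,2r))\le K\sigma(B(z,r))$ for all $z$ in its support and all $r>0$. Then the bound of Theorem 4.7 holds for KRR fitted to the $\ell$ nearest neighbors of $q$, with $C$ depending also on $K$.*

*Proof.* For $z$ in the support, let $r_z$ be the largest radius for which the open ball $B(z,r_z)$ has mass at most $\ell/(2n)$. By the Vitali covering lemma, the support is covered by balls $A=B(z,r_z/5)$ such that the balls $B(z,r_z/25)$ are disjoint. By doubling, the latter have mass at least $c\ell/n$, so there are at most $Cn/\ell$ of them.

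Choose such an $A$ containing $q$. By Chebyshev's inequality, $B(z,r_z)$ holds at most $\ell$ data points with probability at least $1-2/\ell$. In that case the $\ell$ nearest neighbors of $q$ include $X\cap2A$. The cover is not random, so Theorem 4.6 and exchangeability give the bound. □

### 4.4 Convergence Rate Without a Ridge

Han et al. (2022) note the lack of generalization results for KRR with zero ridge in low dimension. For noiseless responses, Section 4.2 gives one that needs no density.

**Corollary 4.9.** *Let $\eta=0$ and $y=f|_X$ with $f\in H$. Let the data and the query be independent draws from an atomless distribution whose support is covered by $N$ open balls of radius $r$. Then*

$$\Pr\big[\,|f(q)-\mu_X(q)|>Cr^\nu N^{-1/2}\|f\|\,\big]\le CN/n .$$

*Proof.* Work on $X^+=X\cup\{q\}$. The leave-one-out error at $x$ is $u_x(x)\langle f,u_x\rangle$, since $u_x(x)^2=v_{X^+\setminus x}(x)$.

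A function $h$ supported in a ball of radius $2r$ satisfies $\sup|h|\le Cr^\nu|h|_s$, by the Sobolev and Poincaré inequalities. So Lemma 4.4 gives $u_x(x)\le Cr^\nu$ for all but $N_0N$ points. Lemma 4.5, applied to the set where $|\langle f,u_x\rangle|>N^{-1/2}\|f\|$, shows that this set has at most $CN$ points. Exchangeability finishes the proof. □

For any atomless distribution on the unit cube and $\delta n\ge C$, the error is therefore at most $C(\delta n)^{-s/d}\|f\|$ with probability $1-\delta$. The exponent $s/d$ is the optimal one for uniformly distributed points (Krieg & Sonnleitner, 2024).

## 5 Lower Bounds and Examples

### 5.1 The Size of the Local Models Is Optimal

**Theorem 5.1.** *Let $d\ge2$, let $\nu>1$ be non-integer, and let $\kappa=1$ and $\eta=0$. For all $\varepsilon,\delta\in(0,c]$ and $n\ge1/(\varepsilon\delta)$, there is an atomless distribution such that independent draws $X$ and $q$ satisfy, with probability at least $\delta$,*

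$$v_S(q)>(1+\varepsilon)\,v_X(q)\qquad\text{for every }S\subset X\text{ with }|S|\le\frac1{100\,\varepsilon\delta}.$$

*Proof. Step 1: a limit model.* Consider finitely many points

$$x_i=t_ie_1+h_it_i^\nu e_2,\qquad t_i=e^{-L\tau_i},$$

with fixed $h_i$ and distinct $\tau_i\in[1,2]$, and let $L\to\infty$. One of these points is $q$, and the others form $X$.

Let $Z$ be the Gaussian process with covariance $\mathsf k$. Let $r=\lfloor\nu\rfloor$, let $P$ be the Taylor polynomial of degree $r$ of $t\mapsto Z(te_1)$ at $0$, and let $G=\partial_2Z(0)$. The gradient of $Z$ is continuous in mean square. So, in mean square,

$$Y_i:=t_i^{-\nu}\big(Z(x_i)-P(t_i)\big)=\zeta(t_i)+h_iG+o(1),\qquad \zeta(t):=t^{-\nu}\big(Z(te_1)-P(t)\big).$$

On the first axis, $Z$ has spectral density proportional to $(1+\omega^2)^{-\nu-1/2}$. Up to a constant factor and an error $o(1)$, the variable $\zeta(t)$ is therefore represented in $L^2(d\omega)$ by $\sqrt t\,g(t\omega)$, where

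$$g(\omega)=|\omega|^{-\nu-1/2}\Big(e^{i\omega}-\sum_{j\le r}\frac{(i\omega)^j}{j!}\Big).$$

Here $g\in L^2$ because $r<\nu<r+1$. Unitary dilates of an $L^2$ function tend weakly to zero. So the $\zeta(t_i)$ become independent of each other and of $P$, with a common variance $\gamma>0$. By reflection symmetry, $G$ is independent of the process on the first axis.

Put $I(S)=\gamma/\operatorname{Var}G+\sum_{x_i\in S}h_i^2$. Revealing $P$ can only reduce the error, so

$$\liminf\ t_q^{-2\nu}v_S(q)\ge\gamma\big(1+h_q^2/I(S)\big). \tag{4}$$

Let $R$ consist of the $r+1$ points with the smallest $t_i$, and suppose $q\notin R$. Let $\hat P$ be the polynomial of degree $r$ with $\hat P(t_i)=Z(x_i)$ for $x_i\in R$. At any other node $t$, the Lagrange polynomial of $t_i$ has size at most $(2t/t_i)^r$ for large $L$. Hence $\hat P(t)-P(t)$ has size $O(\sum_{x_i\in R}t_i^{\nu-r}t^r)=o(t^\nu)$. We may thus use $\hat P$ in place of $P$ at all other points, and

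$$\limsup\ t_q^{-2\nu}v_X(q)\le\gamma\big(1+h_q^2/I(X\setminus R)\big). \tag{5}$$

*Step 2: the distribution.* Let $\beta=2\delta$, $J=\lceil4\varepsilon\beta n\rceil$, $\bar n=n/J$ and $m=\beta\bar n$. Then

$$\frac1{9\varepsilon\delta}\le\bar n\le\frac1{8\varepsilon\delta},\qquad\frac2{9\varepsilon}\le m\le\frac1{4\varepsilon}.$$

Draw $\tau$ uniformly from $[1,2]$. Let $h=\beta^{-1/2}$ with probability $\beta$ (a *strong* point), and $h=1$ otherwise (a *weak* point). Translate the resulting point to one of $J$ locations, chosen uniformly. For now, treat the processes at different locations as independent, so that only the location of $q$ matters.

The numbers of strong and weak data points at that location are binomial, with means $m$ and $(1-\beta)\bar n$. If $c$ is small, then with probability at least $0.8\beta$ the query is strong, both numbers are within $5\%$ of their means, and $q\notin R$.

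On this event $I(X\setminus R)\ge1.8\bar n$. Also $I(S)\le1.2\bar n$ whenever $|S|\le\bar n/10$, which covers all the sets in the statement. By (4) and (5),

$$\liminf\frac{v_S(q)}{v_X(q)}\ge\frac{1+1/(1.2m)}{1+1/(1.8m)}>1+\frac1{4m}\ge1+\varepsilon .$$

Since $0.8\beta>\delta$, Fatou's lemma gives a finite $L$ for which the conclusion holds with probability greater than $\delta$. Now fix $L$ and move the $J$ locations apart. The covariance matrix converges to the invertible block diagonal matrix used above. A second application of Fatou's lemma gives a finite separation that works. □

### 5.2 Three Examples

**Exceptional queries exist.** In (4) and (5), take $h_i=1$ at all data points and let $h_q$ be large. For large $n$ we obtain a set and a query with $v_S(q)\ge c\,n\,v_X(q)/(|S|+1)$ for all $S$. No bounded model size works at every query.

**Nearest neighbors are not enough.** Let $d=1$, $\nu=1/2$, $\eta=0$ and $X=\{2^{-i}:1\le i\le n\}$. For $2\le i\le n-\ell$, the $\ell$ nearest neighbors of $x=2^{-i}$ all lie to its left. As $\kappa\to0$ the increments of the process become Brownian. The leave-one-out error is then proportional to $x/2$ with these neighbors, and to $x/3$ with all the data. So a factor $3/2$ is lost at almost every point when $n\gg\ell$. Tripling the radius, as Han et al. (2022) do, repairs the loss but puts $\Omega(n)$ points into most models.

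**Finite smoothness is needed.** Take the Gaussian kernel with bandwidth $b$, with $d=1$ and $\eta=0$. In the flat limit $b\to\infty$ (Driscoll & Fornberg, 2002), the kernel determinant of $m$ fixed points has order $b^{-m(m-1)}$. So $v_S(q)$ has order $b^{-2|S|}$, and dropping even one point costs an unbounded factor.

## 6 Discussion

**What is established.** For Matérn kernels, constant-size local models match global KRR at most queries, with no condition on the geometry of the data. The shells depend only on the positions and indices of the points. One cover therefore serves every smoothness, bandwidth and ridge.

**The role of noise.** For $\eta>0$ we compare errors in predicting a new response, and these include the noise variance. Models of bounded size cannot average a fixed noise level away, so this is the appropriate comparison. For $\eta=0$ the theorem compares the errors in recovering the function itself.

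**Constants and open cases.** Our constants grow very quickly with $d$ and $\nu$, mainly through Lemma 4.4, and they do not suggest a practical value of $\ell$. We have not optimized the construction of the cover or the search for active shells. The matching lower bound is proved for $d\ge2$ and non-integer $\nu>1$, which includes the common choices $3/2$ and $5/2$. Rougher kernels may allow a better dependence on $\delta$.

## A Proofs for Cutoff Functions

*Proof of Lemma 4.1.* On $\ell^2(X)$ the operator $\mathsf C_\chi$ vanishes, so we work on $H$, which we complexify. Translations are isometries, and dilations only change $\kappa$ and rescale the norm. It is thus enough to prove bounds that are uniform in $\kappa$.

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $w(\xi)=(\kappa^2+|\xi|^2)^{s/2}$. Under the unitary map $f\mapsto w\hat f$ onto $L^2$, the operator $\mathsf M_\chi$ has integral kernel $w(\xi)\hat\chi(\xi-\zeta)/w(\zeta)$.

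*Step 1: smoothing the weight.* Fix a smooth $\varphi\ge0$, supported in the unit ball, with $\varphi(0)>0$. Let $W=(\kappa^2+|\xi|^2+\varphi(\xi))^{s/2}$. Uniformly in $\kappa$,

$$W(\xi)\le CW(\zeta)\langle\xi-\zeta\rangle^s,\qquad|\partial^\alpha(W^2)(\xi)|\le C_\alpha W(\xi)^2\langle\xi\rangle^{-|\alpha|}. \tag{6}$$

Let $\mathsf N_\chi=W\chi W^{-1}$, where $\chi$ acts by convolution with $\hat\chi$. Its kernel is at most $C\langle\xi-\zeta\rangle^{-d-1}$ in absolute value, so its norm is at most $C$.

We claim that $\mathsf M_\chi-\mathsf N_\chi\in\mathcal S_2$. The two kernels agree when $|\xi|,|\zeta|\ge1$. On the remaining region, the kernel of $\mathsf N_\chi$ has bounded $L^2$ norm. It dominates the kernel of $\mathsf M_\chi$ when $|\zeta|\ge1$.

For $|\zeta|<1$, subtract from $\hat\chi(\xi-\zeta)$ its Taylor polynomial in $\zeta$ of degree $\lceil s\rceil-1$. This changes $\mathsf M_\chi$ by an operator of bounded rank. Since $w(\xi)/w(\zeta)\le\langle\xi\rangle^s|\zeta|^{-s}$, the remaining kernel is at most $C\langle\xi\rangle^{-d}$. This is square integrable on $\{|\zeta|<1\}$, which proves the claim.

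The same holds for $\chi'$. It now suffices to prove the lemma with $\mathsf N$ in place of $\mathsf M$.

*Step 2: expanding the commutator.* The kernel of $\mathsf N_\chi-\mathsf N_\chi^*$ is

$$\hat\chi(\xi-\zeta)\,\frac{W(\xi)^2-W(\zeta)^2}{W(\xi)W(\zeta)} .$$

Taylor expansion of $W^2$ about $\zeta$ gives, for each $r\ge1$,

$$\mathsf N_\chi-\mathsf N_\chi^*=\sum_{1\le|\alpha|<r}\frac{(-i)^{|\alpha|}}{\alpha!}\,W^{-1}(\partial^\alpha\chi)\,\partial^\alpha(W^2)\,W^{-1}+\mathsf R_r .$$

By (6) and the rapid decay of $\hat\chi$, the kernel of $\mathsf R_r$ is at most $C\langle\xi-\zeta\rangle^{-d-1}\langle\zeta\rangle^{-r}$.

Take $r=1$. Then $\mathsf R_1=\mathsf T\circ\langle\zeta\rangle^{-1}$, where $\mathsf T$ has kernel at most $C\langle\xi-\zeta\rangle^{-d-1}$.For a multiplication operator $g$, we have $\|\mathsf Tg\|_\infty\le C\|g\|_{L^\infty}$ and $\|\mathsf Tg\|_2\le C\|g\|_{L^2}$. Complex interpolation (Simon, 2005) gives $\|\mathsf Tg\|_{2d}\le C\|g\|_{L^{2d}}$. As $\langle\zeta\rangle^{-1}\in L^{2d}$, the first assertion follows.

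Take $r=d$. Then $\|\mathsf R_d\|_2\le C$. Multiplying on the left by $I-\mathsf N_{\chi'}^*=W^{-1}(1-\chi')W$ annihilates the sum, because $(1-\chi')\partial^\alpha\chi=0$ for $|\alpha|\ge1$. Taking adjoints gives the second assertion. □

*Proof of Lemma 4.3.* Our cutoff will satisfy $0\le\theta\le1$. So it suffices to prove $|\theta f|_s\le C|f|_s$ for $(f,g)\in\mathcal H_0$. This inequality is invariant under translation and dilation, so assume $z=0$ and $t_*=0$.

*Step 1: the subspace.* Let $r$ be the largest integer less than $\nu$, and let $m=\lfloor\nu\rfloor$. For $j\in\mathbb Z$, let $P_j=0$ if $\nu$ is not an integer. Otherwise let

$$P_j(x)=\int_{|\xi|\le2^{-j}}\frac{(i\xi\cdot x)^\nu}{\nu!}\hat f(\xi)\,d\xi ,$$

a homogeneous polynomial of degree $\nu$. Define $\mathcal H_0$ by the conditions $\partial^\alpha f(0)=0$ for $|\alpha|\le r$, and $P_0=0$. These are at most $D$ linear conditions.

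*Step 2: a Hardy inequality.* Let $B_l=\{2^{-l-1}<|\xi|\le2^{-l}\}$ and $e_l^2=\int_{B_l}|\xi|^{2s}|\hat f|^2$, so that $\sum_le_l^2\le C|f|_s^2$. By Cauchy–Schwarz, for $0\le a\le m+1$,

$$\int_{B_l}|\xi|^a|\hat f|\le C2^{l(\nu-a)}e_l . \tag{7}$$

Write $E_r(u)=e^{iu}-\sum_{k\le r}(iu)^k/k!$. On $\mathcal H_0$,

$$f(x)-P_j(x)=\int_{|\xi|>2^{-j}}E_r(\xi\cdot x)\hat f\,d\xi+\int_{|\xi|\le2^{-j}}E_m(\xi\cdot x)\hat f\,d\xi .$$

For $|x|\le2^{j+2}$, we have $|E_r|\le C(2^j|\xi|)^r$ in the first integral and $|E_m|\le C(2^j|\xi|)^{m+1}$ in the second. With $\gamma=\min(\nu-r,\,m+1-\nu)>0$, inequality (7) gives

$$2^{-j\nu}\sup_{|x|\le2^{j+2}}|f-P_j|\le C\sum_l2^{-\gamma|l-j|}e_l . \tag{8}$$

Fix a smooth, radial, nonincreasing $\Phi$ equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put $\Phi_j(x)=\Phi(2^{-j}x)$ and $\phi_j=\Phi_j-\Phi_{j-1}$. Let $\Omega_j=\{2^{j-2}<|x|<2^{j+2}\}$.

The quantity $|h|_{s,\Omega_0}+\|h\|_{L^2(\Omega_0)}$ is an equivalent norm on $H^s(\Omega_0)$. By scaling,

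$$|\phi_jh|_s\le C\Big(|h|_{s,\Omega_j}+2^{-j\nu}\sup_{\Omega_j}|h|\Big).$$

The seminorm annihilates $P_j$ since $\nu<s$, and the sets $\Omega_j$ have bounded overlap. So (8) and Young's inequality yield

$$\sum_j|\phi_j(f-P_j)|_s^2\le C|f|_s^2 . \tag{9}$$

*Step 3: a logarithmic cutoff.* Let $\theta_j=1$ for $|j-\tau|\le L/8$, let $\theta_j=0$ for $|j-\tau|\ge L/4$, and interpolate linearly in between. Set $\theta=\sum_j\theta_j\phi_j$. Since $\phi_j$ vanishes unless $|t(x)-j|<1$, and $L\ge8$, this function has the required values and support. Write

$$\theta f=\sum_j\theta_j\phi_j(f-P_j)+\sum_j\phi_jQ_j,\qquad Q_j=\theta_jP_j .$$

The first sum has seminorm at most $C|f|_s$ by (2) and (9). The second occurs only for integer $\nu$. By summation by parts, it equals $\sum_j\Phi_j(Q_j-Q_{j+1})$.

For $|\alpha|=\nu$, let $G(\xi)=|\xi|^{s+d/2}\,\widehat{x^\alpha\Phi}(\xi)$. Then $\sum_j|G(2^j\xi)|\le C$ and $\int|G||\xi|^{-d}d\xi\le C$. By Cauchy–Schwarz, for any finitely supported sequence $(c_j)$,

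$$\Big|\sum_jc_jx^\alpha\Phi_j\Big|_s^2\le C\int\Big|\sum_jc_jG(2^j\xi)\Big|^2\frac{d\xi}{|\xi|^d}\le C\sum_jc_j^2 .$$

It remains to bound $\sum_j|Q_j-Q_{j+1}|^2$, where $|\cdot|$ is the norm of the coefficient vector. By (7), $|P_j-P_{j+1}|\le Ce_j$. As $P_0=0$, this gives $|P_j|^2\le CL|f|_s^2$ for $|j|\le2L$. Also $\sum_j(\theta_j-\theta_{j+1})^2\le C/L$, and the nonzero terms have $|j|\le2L$. Hence

$$\sum_j|Q_j-Q_{j+1}|^2\le2\sum_j(\theta_j-\theta_{j+1})^2|P_j|^2+2\sum_j|P_j-P_{j+1}|^2\le C|f|_s^2 . \qquad\square$$

## B Construction of the Cover

*Proof of Lemma 3.1.* Let $\Lambda=20\sqrt d$, $\Gamma=100\Lambda$ and $d_M(x)=\operatorname{dist}(x,M)$. We build two families of shells, such that each expansion $\Lambda A$ contains at most one point of $M$.

*Balls.* List $M$ in a farthest-point order $z_1,z_2,\dots$ (Gonzalez, 1985), resolving all choices by a fixed rule. Let $\rho_1=\infty$ and $\rho_j=\operatorname{dist}(z_j,\{z_1,\dots,z_{j-1}\})$. For $r>0$, the set $M_r=\{z_j:\rho_j\ge r\}$ is $r$-separated, and every point of $M$ is within distance $r$ of it.

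For each $j\ge2$, cover

$$G_j=\{x:\ |x-z_j|\le\Gamma^2\rho_j,\ d_M(x)\ge\rho_j/\Gamma\}$$

by at most $C$ open balls of radius $\rho_j/(\Gamma\Lambda)$ centered in $G_j$. Their $\Lambda$-expansions miss $M$. If $x$ lies in the double of such a ball, then $\rho_j\asymp d_M(x)$ and $|x-z_j|\le Cd_M(x)$. By separation, this happens for at most $C$ indices $j$.

*Shells around clusters.* Call a nonempty $Q\subset M$ a *cluster* if $\operatorname{dist}(Q,M\setminus Q)>\operatorname{diam}Q$. Two clusters are nested or disjoint, so there are fewer than $2|M|$ of them.

For each cluster fix $z\in Q$, and let $\alpha=\max_{x\in Q}|x-z|$ and $\beta=\operatorname{dist}(z,M\setminus Q)\in(0,\infty]$. If $\Lambda\alpha<\beta/\Lambda$, include the shell $A=A(z,\Lambda\alpha,\beta/\Lambda)$. Then $\Lambda A$ contains no point of $M$ other than possibly $z$. If $x\in2A$, then $Q$ is the set of points of $M$ within distance $2d_M(x)$ of $x$. So $x$ lies in at most one such double. This proves (a) and (b).

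*The shells cover $\mathbb R^d$.* Singletons are clusters, so $M$ is covered. Let $x\notin M$ lie in no $G_j$, and put $r=d_M(x)$. Then no $z_j$ within distance $\Gamma r$ of $x$ has $\rho_j\in[r/\Gamma,\Gamma r]$. Hence at most one point of $M_{r/\Gamma}$ is within distance $\Gamma r/2$ of $x$.

Let $Q$ be the set of points of $M$ within distance $\Gamma r/4$ of $x$. All of them are within $r/\Gamma$ of that one point. So $Q$ has diameter at most $2r/\Gamma$, its points are at distance between $r$ and $2r$ from $x$, and its distance to $M\setminus Q$ is at least $\Gamma r/5$. Thus $Q$ is a cluster with $\Lambda\alpha<r$ and $\beta/\Lambda>2r$, and its shell contains $x$.

*Counting data points.* Let $A=A(z,a,b)$ be in the cover.

- Let $O$ be the union of the at most $2^d$ dyadic cubes with side in $[4b,8b)$ that meet $B(z,2b)$. If $b=\infty$, let $O=\mathbb R^d$.
- Let $O'$ be the union of the at most $2^d$ dyadic cubes with side $h\in(a/(8\sqrt d),\,a/(4\sqrt d)]$ that meet $B(z,h/2)$. If $a=0$, let $O'$ be empty.

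Then $2A\subset O\setminus O'\subset\Lambda A$, and $O\setminus O'$ is a union of at most $2^{d+1}$ intervals of the Z-order. Each interval contains at most one point of $M$. Since $M$ is $\ell$-dense, each contains fewer than $2\ell$ points of $X$. This proves (c). □
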